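# A Tight Approximation Bound for Evaluating Expressions with Common Subexpressions on a Two-Dimensional Grid

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gilbert and Schreiber showed how to evaluate an expression tree on a grid of processors with the least possible data movement. They left open the case in which subexpressions are shared and a moving array may leave copies along its route. Each array then costs the length of a Steiner tree whose terminals are themselves to be chosen.

We determine, up to a constant factor, how well this problem can be approximated on the two-dimensional grid of side $N$. When each operation is performed once, a deterministic algorithm comes within a factor $O(\sqrt{\log N/\log\log N})$ of the minimum cost, in time polynomial in $N$ and the size of the expression. For every sufficiently large fixed $N$, it is NP-hard to come within a factor $c\sqrt{\log N/\log\log N}$, where $c>0$ is an absolute constant.

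Both bounds extend to nine-point meshes and two-dimensional tori. The lower bound also holds in higher dimensions and when operations may be repeated.

**Keywords:** data parallel architecture, common subexpressions, Steiner trees, approximation algorithms, analyst's traveling salesman theorem.

## 1 Introduction

### 1.1 The problem

An elementwise operation on a data parallel machine needs its two operands at the same position. A compiler must therefore choose a position for every operation and pay to bring the operands there. Gilbert and Schreiber [10] solved this problem for expression trees on a class of machines that includes grids. The last variation on their list allows common subexpressions, with copies left behind during a move. They expected it to be very hard.

Suppose, for example, that an array at $(0,10)$ is needed at $(20,0)$ and at $(20,20)$. Two separate moves cost 60. Moving the array to $(20,10)$ and sending a copy each way costs 40. In general an array costs the length of a shortest tree joining the position where it is produced to all the positions where it is used. Without copies the two coordinates separate, and minimum cuts solve the problem exactly even when subexpressions are shared [14]. With copies the coordinates do not separate.

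We show that on the two-dimensional grid of side $N$, with each operation performed once, the best ratio attainable in polynomial time is

$$\Theta\left(\sqrt{\log N/\log\log N}\right)$$

unless P = NP (Theorems 3 and 11). The lower bound holds for a fixed machine, on which any single Steiner tree can be found by table lookup. The difficulty therefore lies entirely in placing the operations. Both bounds also apply to minimizing the Steiner wire length of a circuit with fixed pins when cells may overlap. Allowing overlaps is the relaxation that underlies analytical placement [2].

The closest earlier work we know is by Vyavahare, Limaye, Diwan, and Manjunath [16], on general networks of $p$ processors. They prove MAX SNP-hardness and give ratio $O(D\log p)$ for a restricted class of embeddings, where $D$ is the largest number of uses of one value. Our ratio does not depend on $D$. It is also smaller than the logarithmic factor lost by the standard method of embedding the network in a random tree [8].

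If every cost involves only two positions, the problem is 0-extension [12]. For general metrics on $k$ points, that problem has ratio $O(\log k/\log\log k)$ [7], and Chen and Zhu [5] obtain hardness $\log^{1-\epsilon}k$ from Unique Games. Such lower bounds say nothing about grids, where 0-extension is easy. Chatterjee, Gilbert, Schreiber, and Teng [3] treat expression trees in further metrics.

Several of our tools come from elsewhere. The linear program extends the earthmover relaxation [4]. Widely spaced scales have been used to save a $\log\log$ factor for universal tours of the grid [6], and our rule for grouping scales is Fenwick's indexing rule [9]. The square root comes from Jones's traveling salesman theorem [11]. The curves in our lower bound are random versions of the usual extremal examples for that theorem, and our use of colorings is in the spirit of the set cover reduction in [13].

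### 1.2 Definitions

The *grid* has positions $P=\{0,\dots,N\}^2$, with $N\ge4$, and unit *links* between nearest neighbors. For $S\subseteq P$, let $\mathrm{St}(S)$ be the least number of links in a connected subgraph containing $S$.

An *expression* is a directed acyclic graph with one root. Each internal node has two operands, which may coincide, and each leaf has a fixed position. No algebraic rearrangement is allowed. An *embedding* $\pi$ assigns positions to the internal nodes. The *net* of a node consists of that node and all nodes that use it. The cost of $\pi$ is the sum of $\mathrm{St}(\pi(T))$ over the nets $T$.

In the more general *net problem*, we are given nodes, some with fixed positions, and arbitrary sets $T$ of nodes with weights $w_T\ge0$. The cost is $\sum_T w_T\,\mathrm{St}(\pi(T))$.

Logarithms are binary. Distances are Euclidean unless stated otherwise, and $D(z,r)$ is the closed disc with center $z$ and radius $r$. All implied constants are absolute.

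We use two known theorems. Given a plane set $\Gamma$, let $\mathrm{wd}(S)$ be the least $w$ such that $\Gamma\cap S$ lies within distance $w$ of some line.

**Theorem 1** (Jones [11]) *If $\Gamma$ is compact and connected, then*

$$\sum_Q \mathrm{wd}(3Q)^2/\mathrm{side}(Q)=O(\mathrm{length}(\Gamma)),$$

*where $Q$ ranges over the dyadic squares and $3Q$ is the concentric square of triple side.*

The same bound holds for $\sum \mathrm{wd}(D)^2/\mathrm{radius}(D)$ over any family of discs in which, for each $r$, those with radii in $[r,2r]$ have bounded overlap. Indeed, each disc lies in some $3Q$ of comparable size, and each $Q$ serves $O(1)$ discs.

A *label cover instance* is a bipartite graph with a map $\phi_e:\{1,\dots,n\}\to\{1,\dots,n\}$ on each edge $e=(a,b)$. A labeling $\lambda$ of the vertices *satisfies* $e$ if $\phi_e(\lambda(a))=\lambda(b)$.

**Theorem 2** (Arora et al. [1], Raz [15]) *For each $0<\delta<1/2$ there is an $n$ with $1/\delta\le n\le\delta^{-O(1)}$ for which it is NP-hard to distinguish instances in which some labeling satisfies every edge from instances in which no labeling satisfies more than a fraction $\delta$ of the edges.*

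## 2 An approximation algorithm

This section proves the upper bound.

**Theorem 3** *There is a deterministic algorithm for the net problem on the two-dimensional grid that runs in time polynomial in $N$ and the size of the input, and finds an embedding of cost $O(\sqrt{\log N/\log\log N})$ times the minimum.*

A linear program gives each node a distribution over positions. Rounding that distribution to a nearby point of a coarse lattice could add a constant fraction of a net's length at every scale. We instead estimate the direction in which the distribution extends, and slide the node in that direction to a lattice line. The loss at each scale is then an angle, and Theorem 1 bounds the sum of the squares of these angles.

### 2.1 The algorithm

The linear program has a probability distribution $\mu_v$ on $P$ for each node $v$. For a fixed node this is the point mass at its position. Each net has its own capacities $y\ge0$ on the links. For any two nodes $u,v$ of the net, there must be a flow within these capacities that turns $\mu_u$ into $\mu_v$. The *fractional length* $\ell$ of the net is the sum of its capacities.

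We minimize the weighted sum of the fractional lengths. An embedding together with its Steiner trees is a feasible solution, so the optimum is at most the minimum cost. For any function $F$ on $P$, the flows give

$$\Bigl|\int F\,d\mu_u-\int F\,d\mu_v\Bigr|\le\sum_{\text{links }xx'}y(xx')\,|F(x)-F(x')|.\tag{1}$$

Let $B$ be the least power of two that is at least $(\log N)^{1/50}$ and at least a sufficiently large absolute constant. Put

$$s_j=B^j,\qquad \eta=B^{-3},\qquad m=\lceil\log N/\log B\rceil\le B^{50}.$$

The *levels* are $0,\dots,m$. For $j\ge1$, let $j^+$ be $j$ plus the largest power of $B$ dividing $j$. Since $m\le B^{50}$, two facts hold.

- Starting from any $j\ge1$, the iteration $j\mapsto j^+$ passes $m$ in $O(B)$ steps.
- Each integer lies in $[j,j^+]$ for only $O(1)$ levels $j$.

Let $\psi_{z,r}(x)$ be $(4-|x-z|^2/r^2)/3$, truncated to $[0,1]$. This function is 1 on $D(z,r)$, is 0 outside $D(z,2r)$, and has Lipschitz constant $O(1/r)$.

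A *site* of level $j\ge1$ is a triple $(j,z,i)$ with $z\in s_j\mathbb Z^2$ and $i\in\{1,2\}$. For this site and a distribution $\mu$, define

$$\omega=\psi_{z,100s_{j^+}}-\psi_{z,10s_j},\qquad
a=\frac{\int x\,\psi_{z,s_j}\,d\mu}{\int\psi_{z,s_j}\,d\mu},\qquad
A=\frac1{\int\omega\,d\mu}\int\frac{(x-a)(x-a)^T}{|x-a|^2}\,\omega\,d\mu .$$

Thus $a$ is a local mean, and the matrix $A$ records the directions from $a$ to the mass in a surrounding ring. Given $t\in[1,2]$, we say that $\mu$ *passes* the site if the following four tests hold.

(a) $\int\psi_{z,100s_{j+1}}\,d\mu\ge0.6+t/10$.

(b) $\int\psi_{z,s_j}\,d\mu\ge t\eta$.

(c) $\int\omega\,d\mu\ge t\eta$.

(d) $A_{ii}\ge t/4$.

The *output* is then the point where the line $x_i=z_i$ meets the line through $a$ parallel to column $i$ of $A$. Since $|a-z|\le2s_j$ and $|A_{12}|\le1/2$, the output lies on the *segment* of the site, $\{x:x_i=z_i,\ |x-z|\le6s_j\}$.

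A site of level 0 is a pair $(0,z)$ with $z\in P$. It is passed if (a) holds and $\mu(\{z\})\ge t\eta$. Its output is $z$.

Order the sites by decreasing level, breaking ties in a fixed way. The algorithm has four steps.

**Step 1.** Solve the linear program.

**Step 2.** Choose $t$ uniformly in $[1,2]$.

**Step 3.** Give each node $v$ the output of the first site that $\mu_v$ passes.

**Step 4.** Choose $\xi$ uniformly in $[0,1)^2$. Replace each output $x$ by $\lfloor x+\xi\rfloor$ and truncate its coordinates to $[0,N]$.

**Lemma 4** *For every $t$, every distribution passes some site. The point mass at $p$ passes only $(0,p)$.*

**Proof.** A point mass cannot satisfy both (b) and (c), which gives the second claim. For the first, let $w_j$ be the largest mass of a disc of radius $20s_j$. Then $w_m=1$.

If $w_1\ge0.8$, some grid point $z$ in the best disc has mass $\Omega(B^{-2})\ge2\eta$, and $(0,z)$ is passed.

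Otherwise iterate $j\mapsto j^+$ from the last level with $w_j<0.8$. One of the $O(B)$ steps gives a level $j$ with $w_{j+1}\ge0.8$ and $w_{j^+}-w_j=\Omega(1/B)\ge2\eta$. Cover the best disc for $w_{j+1}$ by $O(B^2)$ discs $D(z,s_j)$ that meet it, with $z\in s_j\mathbb Z^2$. One of them has mass at least $2\eta$, and its center $z$ satisfies (a) and (b).

The best disc for $w_{j^+}$ meets the best disc for $w_{j+1}$, so it lies in $D(z,100s_{j^+})$. Hence $\int\omega\,d\mu\ge w_{j^+}-w_j$, which gives (c). Finally $A$ has trace 1, so (d) holds for some $i$. ∎

### 2.2 A backbone for one net

Fix a net of fractional length $\ell$. Until the proof of Theorem 3, all nodes belong to this net. The constructions below are used only in the analysis.

**Lemma 5** *There is a connected subgraph $\Gamma$ of the grid, of length at most $20\ell$, such that $\mathrm{dist}(z,\Gamma)=O(s_{j+1})$ whenever some node satisfies (a) for $j$, $z$, and some $t$.*

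**Proof.** In this proof we use the $l_1$ metric. For each node $v$, take a smallest ball with center in $P$ and $\mu_v$-mass at least $0.7$. Call its center $c_v$ and its radius $\rho_v$. Scan the nodes by increasing radius, and keep $v$ if $c_v$ is farther than $8\rho_v$ from every center already kept. Let $\Gamma$ be a minimum spanning tree of the kept centers, drawn in the grid.

If $v$ satisfies (a), then $\rho_v=O(s_{j+1})$ and its ball meets $D(z,200s_{j+1})$. Since $c_v$ is within $8\rho_v$ of $\Gamma$, the distance bound follows.

Let $L$ be the weight of the spanning tree. We may assume that at least two centers are kept. For $\tau>0$, join kept centers at distance at most $\tau$, and let $k(\tau)$ be the number of components. Then $L=\int_0^\infty(k(\tau)-1)\,d\tau$.

When $k(\tau)\ge2$, associate with each component the set $S$ of positions within $\tau/2$ of it. These sets are disjoint. The set $S$ misses the ball of every kept node outside the component. It contains the ball of a node inside, unless the component is a single center $c_u$ and $\tau<2\rho_u$. Apart from this exception, (1) shows that the links leaving $S$ have capacity at least $0.4$.

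The distances from the kept centers to their nearest kept neighbors sum to at most $2L$. So the exceptions contribute at most $\sum_u2\rho_u\le L/2$ to the integral. If $x$ is at distance $r$ from the nearest kept center, a link can leave one of the sets $S$ at $x$ only when $2r\le\tau<2r+2$. Integrating over $\tau$ gives $0.4\cdot L/2\le4\ell$. ∎

Call a level $j$ *low* if $s_j\le B^4\ell$, and *high* otherwise. If there are low levels, let $j^*$ be the largest. A *cell* is a pair $(j,z)$ with $j\ge1$ low, $z\in s_j\mathbb Z^2$, and $\mathrm{dist}(z,\Gamma)\le3s_j$. Level $j$ has $O(1+\ell/s_j)$ cells.

For a cell $(j,z)$, let $\theta(j,z)$ be the least $\theta$ for which some line $\Lambda$ satisfies

$$\mathrm{dist}(x,\Lambda)\le\theta\cdot(s_j+|x-z|)\qquad\text{for all }x\in\Gamma\cap D(z,s_{j+2}).$$

A line through $z$ shows that $\theta\le1$. If $\mathrm{diam}\,\Gamma<100s_{j+2}$, we call the level *exceptional* and set $\theta=1$ instead. Level $j^*$ is always exceptional.

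**Lemma 6** $\ \sum_{\text{cells}}s_j\,\theta(j,z)=O((\sqrt m+B^8)\,\ell)$.

**Proof.** An exceptional level has $O(B^4)$ cells, so these levels contribute $O(B^8\ell)$.

For any other level put $s=s_j$ and $R=s_{j+2}$. Choose a maximal set of points $w\in\Gamma$ at mutual distance at least $R$, and assign each cell to such a point within $2R$. Each $w$ receives $O(B^4)$ cells. If $\mathrm{wd}(D(w,20R))>s$, they contribute

$$O(B^4s)=O\bigl(B^6\,\mathrm{wd}(D(w,20R))^2/R\bigr).$$

By Theorem 1, these contributions total $O(B^6\ell)$.

For any other $w$, choose orthonormal coordinates in which $w$ has abscissa 0 and $\Gamma\cap D(w,20R)$ lies within $s$ of the horizontal axis. Every point of $\Gamma\cap D(w,3R)$ is joined in $\Gamma$ to the boundary of $D(w,20R)$. The abscissae of these points therefore lie in at most two intervals, each of length between $7R$ and $13R$ and each contained in the projection of $\Gamma\cap D(w,20R)$.

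Let $I_0$ be one of these intervals. Bisect it repeatedly down to length $|I_0|/B^2$. Over each endpoint that arises, choose a point of $\Gamma\cap D(w,20R)$. For an interval $I$ of the hierarchy, let $\sigma_I$ be the slope of the chord between its two chosen points, so $|\sigma_I|\le1$. Let $D_I$ be the disc of radius $10|I|$ about the left chosen point, and put $b_I=\mathrm{wd}(D_I)/|I|$.

The chord makes an angle $O(b_I)$ with the best line for $D_I$. Hence $\Gamma\cap D_I$ lies within $O(b_I|I|)$ of the line containing the chord. In particular, the slopes of the two halves of $I$ differ from their average $\sigma_I$ by $O(b_I)$. The slopes form a martingale, so Doob's $L^2$ maximal inequality gives

$$\int_{I_0}\max_{I\ni u}\,\bigl(b_I+|\sigma_I-\sigma_{I_0}|\bigr)^2\,du=O\Bigl(\sum_Ib_I^2|I|\Bigr).\tag{2}$$

For a cell $(j,z)$ assigned to $w$, choose $p\in\Gamma$ within $3s$ of $z$. Let $I_z$ be a smallest interval containing the abscissa of $p$. Given $x\in\Gamma\cap D(z,R)$, take the smallest $I\supseteq I_z$ with $|I|\ge s+|x-z|$. Both $x$ and $p$ lie in $D_I$, and $|I|=O(s+|x-z|)$. The line through $p$ of slope $\sigma_{I_0}$ therefore shows that

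$$\theta(j,z)=O\Bigl(\max_{I\supseteq I_z}\bigl(b_I+|\sigma_I-\sigma_{I_0}|\bigr)\Bigr).$$

Each $I_z$ comes from $O(1)$ cells, so (2) bounds the sum of $s\theta^2$ over these cells. Discs $D_I$ of a given size occur on only $O(1)$ levels and have bounded overlap. Theorem 1 thus gives $\sum s_j\theta^2=O(\ell)$ over all the remaining cells. For the same cells $\sum s_j=O(m\ell)$. The Cauchy–Schwarz inequality finishes the proof. ∎

The distributions need not be supported on $\Gamma$. We measure their departure from it near a cell by

$$\kappa(j,z)=\max_v\int_{D(z,s_{j+2})}\mathrm{dist}(x,\Gamma)\,d\mu_v .$$

**Lemma 7** $\ \sum_{\text{cells}}\kappa(j,z)=O(B^{10}\ell)$.

**Proof.** For each cell, consider the 1-Lipschitz function

$$F(x)=\max\bigl\{0,\ \min\{\mathrm{dist}(x,\Gamma)-s_j/m,\ 3s_{j+2}-|x-z|\}\bigr\}.$$

On $D(z,s_{j+2})$ we have $\mathrm{dist}(x,\Gamma)\le F(x)+s_j/m$. Fix one node $u$. By (1), $\kappa(j,z)$ is at most the sum of three terms: $s_j/m$, $\int F\,d\mu_u$, and the capacity of the links that have an end where $F>0$.

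If $F(x)>0$, then $s_j/m<\mathrm{dist}(x,\Gamma)\le4s_{j+2}$. For a given $x$ this allows $O(1)$ levels, and hence $O(B^4)$ cells. Also $F\le3B^6\ell$. Summed over the cells, the three terms are therefore $O(B^4\ell)$, $O(B^{10}\ell)$, and $O(B^4\ell)$. ∎

The ring of a site may span many levels, so we must add up the errors on all of them. Put $\epsilon(j,z)=\theta(j,z)+\kappa(j,z)/(\eta s_j)$. Lemmas 6 and 7 give

$$\sum_{\text{cells}}s_j\,\epsilon(j,z)=O((\sqrt m+B^{13})\,\ell).\tag{3}$$

For a cell $(j,z)$ and $j\le k\le j^*$, let $z^{(k)}$ be a point of $s_k\mathbb Z^2$ nearest to $z$. Then $(k,z^{(k)})$ is a cell. Define

$$E_k(j,z)=\sum_{h=j}^k\epsilon(h,z^{(h)}),$$

and let $E(j,z)$ be this sum for $k=\min(j^+-1,j^*)$.

**Lemma 8** *The following hold.*

1. *For each cell $(j,z)$ there is a line $\Lambda$ through a point $p\in\Gamma\cap D(z,3s_j)$ such that, whenever $E_k<1$,*
$$\mathrm{dist}(x,\Lambda)=O(E_k)\,(s_j+|x-z|)\qquad\text{for all }x\in\Gamma\cap D(z,s_{k+2}/2).$$
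2. $\sum_{\text{cells}}s_j\min(E(j,z),1)=O((\sqrt m+B^{13})\,\ell)$.

**Proof.** Choose any $p\in\Gamma\cap D(z,3s_j)$. Let $\Lambda_h$ be the line defining $\theta_h=\theta(h,z^{(h)})$, and draw $\Lambda$ through $p$ parallel to $\Lambda_j$. If $E_k<1$, no level from $j$ to $k$ is exceptional.

For $j\le h<k$ there is then a point of $\Gamma$ at distance exactly $s_{h+1}$ from $p$. Both it and $p$ lie within $O(\theta_hs_{h+1})$ of $\Lambda_h$ and within $O(\theta_{h+1}s_{h+1})$ of $\Lambda_{h+1}$. These two lines therefore make an angle $O(\theta_h+\theta_{h+1})$. It follows that each of $\Lambda_j,\dots,\Lambda_k$ makes an angle $O(E_k)$ with $\Lambda$.

Given $x$, take the largest $h\in[j,k]$ with $s_h\le|x-z|$, or $h=j$ if there is none. Both $x$ and $p$ are within $O(\theta_h)(s_j+|x-z|)$ of $\Lambda_h$. This proves part 1.

For part 2, let $c_0$ be a small constant and put $E_{j-1}=0$. Then $\min(E,c_0)$ is at most the sum of those terms $\epsilon(k,z^{(k)})$ of $E$ for which $E_{k-1}<c_0$. We claim that a given cell of level $k$ supplies such a term to only $O(s_k/s_j)$ cells of level $j$.

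This is clear for $k=j$. For $k>j$, sort those cells into $O(1)$ classes, in each of which the lines $\Lambda$ are within angle $1/10$ of a fixed direction. Suppose two centers $z,z'$ in one class are at least $100s_j$ apart. They are at most $2s_k$ apart, so part 1 for $z$ and $k-1$ applies to the point $p$ chosen for $z'$. It shows that the projections of $z$ and $z'$ on the fixed direction are at least $|z-z'|/2$ apart. The claim follows.

Level $j$ therefore contributes at most a constant times the part of (3) that comes from levels $j,\dots,j^+-1$. These ranges have bounded overlap. ∎

### 2.3 The cost of a net

**Lemma 9** *For every $t$, the outputs of the nodes that use sites of low level can be joined to $\Gamma$ with total length $O((\sqrt m+B^{16})\,\ell)$.*

**Proof.** If level 0 is low, then $\ell\ge B^{-4}$. Its outputs are grid points within $O(B)$ of $\Gamma$, and that neighborhood has $O(B\ell+B^2)=O(B^6\ell)$ links.

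Now let $(j,z,i)$ be a low site that some node uses, and write $s=s_j$.

Suppose first that $(j,z)$ is not a cell. Join the whole segment of the site to $\Gamma$, at cost $O(Bs)$ by Lemma 5. There is a cell $(j,z')$ with $|z-z'|=O(Bs)$, and test (b) gives $\kappa(j,z')\ge\eta s$. Each cell is charged in this way by $O(B^2)$ sites. Lemma 7 bounds the total by $O(B^{16}\ell)$.

Next suppose that $(j,z)$ is a cell and that $E=E(j,z)$ is at least a small constant $c_1$. Join the whole segment to $\Gamma$ at cost $O(s)$. Lemma 8 bounds the total.

Finally, suppose that $E<c_1$. Since $j^*$ is exceptional, the sum defining $E$ runs through level $j^+-1$. Take $\Lambda$ and $p$ from Lemma 8. Applying that lemma to the point of $\Gamma$ nearest to $x$ gives

$$\mathrm{dist}(x,\Lambda)\le\mathrm{dist}(x,\Gamma)+O(E)(s+|x-z|)\qquad\text{for }x\in D(z,200s_{j^+}).$$

Consider any node that uses the site. By (b), its local mean satisfies $\mathrm{dist}(a,\Lambda)\le\kappa(j,z)/\eta+O(Es)=O(Es)$. So wherever $\omega(x)>0$, the angle between $x-a$ and $\Lambda$ is

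$$O\bigl(E+\mathrm{dist}(x,\Gamma)/|x-z|\bigr).$$

Divide the support of $\omega$ at the radii $s_{j+1},\dots,s_{j^+-1}$. By (c), the $\omega$-weighted mean of $\mathrm{dist}(x,\Gamma)/|x-z|$ is at most

$$\sum_{k=j}^{j^+-1}\frac{\kappa(k,z^{(k)})}{\eta s_k}\le E.$$

Thus $A=ee^T+O(E)$, where $e$ is a unit vector along $\Lambda$. By (d), $|e_i|\ge0.4$. The output is therefore within $O(Es)$ of the point $o$ where $\Lambda$ meets the line $x_i=z_i$. The point $o$ does not depend on the node, so all outputs of the site lie in an interval of length $O(Es)$.

It remains to join this interval to $\Gamma$. By symmetry assume that $i=1$ and $p_1\le z_1$. Let $C$ be the component of $\Gamma\cap\{x_1>p_1-s\}$ containing $p$. Points of $\Gamma\cap D(z,20s)$ are within $O(Es)$ of $\Lambda$, so those with $p_1-s\le x_1\le z_1$ lie in $D(z,11s)$. A path in $C$ from $p$ thus cannot leave $D(z,20s)$ before it reaches the line $x_1=z_1$.

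If some such path reaches that line, it first does so within $O(Es)$ of $o$. The site then costs $O(Es)$, and Lemma 8 bounds the total. Otherwise $C\subseteq D(z,20s)$. We call the site a *tip* and pay $O(s)$.

To pay for the tips, consider the real numbers $h\ge\min_\Gamma x_1-B^4\ell$. For a grid point $q$, let $f(q)$ be the measure of the set of such $h$ for which $q$ is the lexicographically greatest point of a component of $\Gamma\cap\{x_1>h\}$. For nonintegral $h>\min_\Gamma x_1$, each component meets a different link of $\Gamma$ crossing the line $x_1=h$. For smaller $h$ there is one component. Hence $\sum_qf(q)\le20\ell+B^4\ell$.

At a tip, the greatest point $q$ of $C$ has $f(q)\ge s$ and $|q-z|\le20s$. A given $q$ thus serves $O(1)$ tips on each level with $s_j\le f(q)$, and none on other levels. Summing the geometric series shows that the tips cost $O(B^4\ell)$. ∎

**Lemma 10** *The outputs of the net in Step 3 lie in a connected polygonal set of expected length $O((\sqrt m+B^{16})\,\ell)$.*

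**Proof.** Call a site of high level *live* if some node passes it with $t=1$. At a live site of level $j\ge1$, inequality (1) shows that the integrals in (a), (b), and (c) vary by $O(\ell/s_j)=O(B^{-4})$ from node to node. For every node they are therefore at least $0.6$, $\eta/2$, and $\eta/2$ respectively.

Applying (1) to $(x-z)\psi_{z,s_j}$ shows that $a$ varies by $O(\ell/\eta)$. The integrand defining $A$ is $O(1/s_j)$-Lipschitz in $x$, and the matrix being averaged is $O(1/s_j)$-Lipschitz in $a$. So $A$ varies by $O(\ell/(\eta s_j))$.

It follows that the probability that some but not all nodes pass the site is $O(B^3\ell/s_j)$. If all pass it, their outputs there lie in an interval of length $O(B^3\ell)$. Both conclusions also hold at level 0, where $\mu_v(\{z\})$ varies by at most $\ell$.

We next count the live sites. Fix a node $u$, and let $c$ be the center of a live site of least level. The disc supporting the integrand in (a) holds more than half of $\mu_u$ for every live site. Hence a live site of level $j$ and center $z$ has $|z-c|\le400s_{j+1}$, and each level has $O(B^2)$ live sites.

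If level $j\ge1$ has a live site, then $\mu_u$ has mass at least $\eta/2$ in the annulus $s_j\le|x-c|<s_{j^++1}$. This follows from (b) when $|z-c|\ge5s_j$, and from (c) otherwise. These annuli have bounded overlap. So $O(B^3)$ levels have live sites, and there are $O(B^5)$ live sites in all.

Consider the first site that any node passes. If it is low, Lemma 9 applies to all the nodes. If it is high and all nodes pass it, the length is $O(B^3\ell)$. Otherwise let $j$ be its level. We use Lemma 9, and also join to $\Gamma$ the segments of all live sites of level at most $j$. By Lemma 5 this adds $O(B^6s_j)$. The expected addition is at most

$$\sum_{\text{live sites}}O(B^3\ell/s_j)\cdot O(B^6s_j)=O(B^{14}\ell).\qquad∎$$

**Proof of Theorem 3.** By Lemma 4, every node is placed and the fixed nodes keep their positions. Step 4 maps a connected polygonal set of length $L$ into a connected subgraph with at most $\sqrt2L$ links in expectation. Since $m=O(\log N/\log\log N)$ and $B^{16}=O((\log N)^{0.32})$, Lemma 10 gives the stated ratio in expectation.

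Only polynomially many sites can be passed, and all the arithmetic is rational. As $t$ and $\xi$ vary, the embedding changes only at polynomially many computable thresholds. We list all the resulting embeddings and keep the one that is cheapest when minimum spanning trees replace Steiner trees. This loses a factor of at most 2, and it also supplies the routes. ∎

## 3 A matching lower bound

This section shows that the ratio of Theorem 3 cannot be improved by more than a constant factor. Its notation is independent of Section 2.

**Theorem 11** *There are constants $c>0$ and $N_0$ such that, for each fixed $N\ge N_0$, it is NP-hard to approximate the minimum cost of an expression on the grid of side $N$ within a factor $c\sqrt{\log N/\log\log N}$. The same holds if operations may be performed more than once.*

We first reduce label cover to the net problem. Each node carries a few sample points, and for a random curve one net collects all nodes whose samples lie on that curve. A satisfying labeling lets each node sit on one of its samples. Without one, many nodes must sit elsewhere. They then miss the curve by amounts whose sum is large.

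### 3.1 The construction

Let $N=2^J$ with $J$ large. We use the rectangle $[0,N]\times[-N,N]$. Any square grid containing this rectangle has the same minimum cost, because truncating coordinates does not increase $\mathrm{St}$. This covers every sufficiently large side.

Take a label cover instance from Theorem 2 with $\delta=J^{-7}$. Put

$$H=\lceil6\log n\rceil=\Theta(\log J),\qquad M=2^H,\qquad q=\lfloor J/H\rfloor-5.$$

The *scales* are $s=M,M^2,\dots,M^q$. At scale $s$, divide $[0,N)\times[-N,N)$ into half-open square *windows* of side $R=Ms$. A window has $M$ *columns*, which are its vertical lines of grid points with abscissa divisible by $s$.

There is a free node for each tuple $(W,e,f,f',p_1,\dots,p_n)$ of the following kind.

- $W$ is a window, and $e=(a,b)$ is an edge of the instance.
- $f$ and $f'$ are maps from the columns of $W$ to $\{1,\dots,n\}$, which we call *colorings*.
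- Each *sample* $p_\sigma$ is a point on a column where $f=\sigma$ and $f'=\phi_e(\sigma)$.

The samples of a node lie on distinct columns. The node belongs to two *window nets*, named $(W,a,f)$ and $(W,b,f')$. Each window net also contains a node fixed at the lower left corner of its window.

For each dyadic interval $I\subseteq[0,N]$ of length at least 2, let $T_I(x)$ be the distance from $x$ to the complement of $I$. Define the random function

$$G=\beta\sum_I\xi_IT_I,\qquad\beta=\frac1{10\sqrt J},$$

where the $\xi_I$ are independent standard normal variables. The *curve points* are $(x,\lfloor G(x)\rfloor)$ for integers $x$. The *curve net* of $G$ contains a node fixed at the origin and every free node all of whose samples are curve points. There are only finitely many different curve nets.

Write $\mathrm{St}(W,a,f)$ and $\mathrm{St}(G)$ for the lengths of these nets under an embedding $\pi$. We weight the nets so that the cost of $\pi$ is

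$$\frac1q\sum_s\frac n{RM}\,\mathbb E\bigl[\mathrm{St}(W,a,f)+\mathrm{St}(W,b,f')\bigr]+\frac1N\,\mathbb E\,\mathrm{St}(G).\tag{4}$$

Here $W$ is a uniformly random window of scale $s$, and $e$, $f$, and $f'$ are uniform and independent.

**Lemma 12** *If some labeling satisfies every edge, the minimum cost is at most 7.*

**Proof.** Given such a labeling $\lambda$, put each free node at its sample $p_{\lambda(a)}$. The free nodes of $(W,a,f)$ then lie on columns with $f=\lambda(a)$, and those of $(W,b,f')$ on columns with $f'=\lambda(b)$. Joining these columns along the bottom of $W$ gives expected length at most $R+RM/n\le2RM/n$ for each net. The curve net lies on curve points, so its expected length is at most $2N+\mathbb E\int|G'|\le3N$. ∎

### 3.2 Nodes that leave their samples

In this subsection and the next, assume that no labeling satisfies more than a fraction $J^{-7}$ of the edges. We show that every embedding $\pi$ costs $\Omega(\sqrt{J/H})$. We may assume that its cost is at most $J$. At each scale, the first expectation in (4) is then at most $J^2RM/n$.

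A point $p$ on a column of $W$ is *near* a net of $W$ if some node of that net is at distance less than $s$ from $p$. Call $p$ *safe* if the following hold, with $W$ fixed and $e,f,f'$ random:

$$\mathbb E\bigl[\mathrm{St}(W,a,f)+\mathrm{St}(W,b,f')\bigr]\le J^3RM/n,$$

$$\Pr[p\text{ is near }(W,a,f)]+\Pr[p\text{ is near }(W,b,f')]\le J^3/n.$$

A tree of length $L$ is within distance $s$ of only $O(L+s)$ of the $RM$ column points of a window. By Markov's inequality, all but a fraction $O(1/J)$ of the column points of each scale are safe.

Call a free node $v$ of scale $s$ *loose* if $s\le|\pi(v)-p|\le2M^2s$ for each of its samples $p$.

**Lemma 13** *Let $S$ be a set of $n^3$ safe points on distinct columns of one window $W$. Then some loose node of $W$ has all its samples in $S$.*

**Proof.** Let $L(a,f)$ be the list of colors $\sigma$ for which at least $n^2/2$ points of $S$ have $f=\sigma$ and are near $(W,a,f)$. Define $L(b,f')$ in the same way. Choose $e,f,f'$ at random.

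By safety, the expected total size of the two lists is at most $2J^3$. So with probability at least $0.9$, both have size at most $20J^3$. Also, with probability at least $0.9$, we have $\mathrm{St}(W,a,f)\le10J^3RM/n\le RM$.

Consider the event that both lists are this small and some $\sigma\in L(a,f)$ has $\phi_e(\sigma)\in L(b,f')$. Its probability is at most $400J^6\cdot J^{-7}$. Otherwise each vertex could choose a random coloring and then a random member of its list, and the resulting labeling would satisfy too many edges on average.

With probability $1-o(1)$, each color occurs at least $3n^2/4$ times in $S$, under both $f$ and $f'$. For $\sigma\notin L(a,f)$, at least $n^2/4$ points of $S$ then have $f=\sigma$ and are not near $(W,a,f)$. Since $f'$ is independent of $e$ and $f$, one of them has $f'=\phi_e(\sigma)$, except with probability $\exp(-n/4)$. Symmetrically, if $\phi_e(\sigma)\notin L(b,f')$, then except with the same probability some point of $S$ with $f=\sigma$ and $f'=\phi_e(\sigma)$ is not near $(W,b,f')$.

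All these failure probabilities, over all $\sigma$, sum to less than 1. For a successful choice of $e,f,f'$, every $\sigma$ has an admissible sample $p_\sigma\in S$ that fails to be near at least one of the two nets. The node with these samples belongs to both nets, so it is at distance at least $s$ from every sample. It is within $RM$ of the corner of $W$, which gives the upper bound. ∎

For a loose node $v$, choose a sample nearest to $\pi(v)$. Let $x_v$ be its abscissa and $g_v$ its distance from $\pi(v)$. Put $i_v=\lfloor\log g_v\rfloor$. Among the integers $\lfloor\log|x'-x_v|\rfloor$, where $x'$ runs over the abscissae of the other samples, let $j_v$ be one closest to $i_v$. Put $k_v=|i_v-j_v|$, so $k_v\le2H+1$. None of these quantities depends on $G$.

A *pair* of scale $s$ is $(x,j)$, where $x\in[0,N)$ is a multiple of $s$ and $j$ is an integer with $s\le2^j<Ms$. Its *weight* is $s$. The integer $j$ determines the scale, and the total weight of all pairs is $qHN$. A loose node $v$ *marks* the pair $(x_v,j_v)$ if $v$ is in the curve net.

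A *strip* is the interval of abscissae of a window. It is *central* if it lies in $[N/4,3N/4]$. We call a central strip of scale $s$ *tame* if

$$|G(y)-G(y')|\le|y-y'|+s/M$$

for all $y,y'$ within $M^3s$ of it.

**Lemma 14** *The expected weight of the marked pairs in tame strips is at least $qHN/200$.*

**Proof.** We first show that a central strip is tame with probability at least $0.99$. Split the terms of $G$ into three groups.

- With probability $1-o(1)$, all $|\xi_I|\le J$. The terms with $|I|\le s/M^2$ then contribute at most $s/M$ to $|G(y)-G(y')|$.
- Only $J^{O(1)}$ terms with $s/M^2<|I|<M^4s$ meet the region in question. With probability $1-o(1)$, their coefficients $\xi_I$ are at most $J^{1/4}$ in absolute value. Their total slope is then at most $6H\beta J^{1/4}=o(1)$.
- The other terms have a sum with at most two linear pieces in the region. Each slope is centered normal with variance at most $0.01$. Both are at most $1/2$ in absolute value, except with probability $10^{-5}$.

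For central $x$, the standard deviation of $G(x)$ is $\Theta(\beta N)$. So each value of $\lfloor G(x)\rfloor$ has probability $O(\sqrt J/N)$, and $|G(x)|<N$ with probability $1-o(1)$. The expected fraction of central multiples of $s$ whose curve point is not safe is therefore $o(1)$. In expectation, at least $0.9$ of the central strips are tame and have at least $M/2$ safe curve points.

We claim that each such strip has at least $MH/80$ marked pairs. Otherwise at least $M/4$ of its safe curve points have abscissae with at most $H/20$ marks. Classify these points by three features: the set $\Phi$ of marked $j$, the window containing the point, and the residues $\lfloor x/2^j\rfloor\bmod3$ for $j\in\Phi$.

There are at most $2^{0.29H}$ choices of $\Phi$, and tameness allows at most three windows. Some class therefore has at least

$$\frac{M}{12\cdot2^{0.29H}\cdot3^{H/20}}\ge\sqrt M\ge n^3$$

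points. Because the residues agree, no two of its abscissae satisfy $\lfloor\log|x-x'|\rfloor\in\Phi$. Lemma 13 gives a loose node with samples in this class. It marks a pair $(x_v,j_v)$ with $j_v\notin\Phi$, a contradiction.

Half of the strips are central, and $\frac12\cdot0.9\cdot\frac1{80}>\frac1{200}$. ∎

### 3.3 The length of the curve net

A loose node must guess the curve at distance about $g_v$ from its nearest sample. Its other samples give little information about the slope over about $k_v$ dyadic lengths. This suggests an error of order $\beta g_v\sqrt{k_v+1}$, which the next lemma confirms. Let $\delta(z)$ be the distance from $z$ to the graph of $G$.

**Lemma 15** *There is a constant $c_2>0$ with the following property. Call a pair* good *if it is marked by a node $v$ with*

$$\delta(\pi(v))\ge c_2\,\beta g_v\sqrt{k_v+1}.\tag{5}$$

*For each pair in a central strip, the probability that the strip is tame and the pair is marked but not good is at most $1/400$.*

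**Proof.** Fix $(x,j)$ and consider the loose nodes with $(x_v,j_v)=(x,j)$. For such a node write $\pi(v)=(X,Y)$, and drop the subscripts on $g$, $i$, and $k$. If $v$ is in the curve net and the strip is tame, then

$$|Y-G(X)|\le2\delta(\pi(v))+s/M.$$

For large $J$, inequality (5) therefore follows from

$$|Y-G(X)|\ge4c_2\,\beta g\sqrt{k+1}.\tag{6}$$

Suppose some sample of $v$ has abscissa within $g/4$ of $X$. Its ordinate then differs from $Y$ by at least $0.96g$. Whenever $v$ is in the curve net and the strip is tame, $|Y-G(X)|\ge g/2$, and (6) holds. We discard these nodes from further consideration. The others satisfy $2^{i-2}\le g/4<|X-x|<2^{i+1}$.

We use the following observation. If $\Delta$ vanishes at $0$ and $N$, then on the integers $\Delta=\sum_Id_IT_I$, where for $I=[l,r]$

$$d_I=\frac{2\Delta((l+r)/2)-\Delta(l)-\Delta(r)}{r-l}.$$

Condition on the component of the vector $(\xi_I)$ orthogonal to $d=(d_I)$. This determines $G$ at every integer where $\Delta=0$, while $G(X)$ remains normal with standard deviation $\beta|\Delta(X)|/\|d\|_2$.

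We now divide the nodes into $O(1)$ ordered classes. For each node $v$ we construct a function $\Delta$ that vanishes at the sample abscissae of $v$ and of all earlier nodes in its class, and that satisfies

$$|\Delta(X)|/\|d\|_2=\Omega(g\sqrt{k+1}).\tag{7}$$

Each $\Delta$ will be supported within $4M^4s<N/4$ of $x$, so it vanishes at $0$ and $N$.

*Nodes with $k\le10$.* Put $w=2^{i-3}$. Classify these nodes by $i$ and by the multiple $X_0$ of $w$ nearest to $X$, and order each class arbitrarily. There are $O(1)$ classes. Let $\Delta(y)=\max(0,w-|y-X_0|)$. For every node of the class, $\Delta$ is supported within $3g/16$ of $X$, so it vanishes at the samples. Also $\Delta(X)\ge g/32$. The coefficient $d_I$ is zero for $|I|\le w$. Each larger length has $O(1)$ nonzero coefficients, of size $O(w/|I|)$. Hence $\|d\|_2=O(1)$, and (7) holds.

*Nodes with $k>10$.* Form two classes according to the sign of $i-j$, and order each by decreasing $k$. For $v$, no other sample has $\lfloor\log|x'-x|\rfloor$ in the open interval $(i-k,i+k)$. This interval is $(j,j+2k)$ in one class and $(j-2k,j)$ in the other. It grows with $k$, so the samples of all earlier nodes avoid it too.

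Fix a smooth function $\chi$ equal to 1 on $[-1,1]$ and to 0 outside $(-2,2)$. Put

$$U_h(y)=(y-x)\,\chi\bigl((y-x)/2^h\bigr),\qquad\Delta=\sum_{r=3}^{k-1}(U_{i+r}-U_{i-r}).$$

Then $\Delta(y)=0$ when $|y-x|\le2^{i-k+1}$ or $|y-x|\ge2^{i+k}$, as required. Moreover $\Delta(X)=(k-3)(X-x)$.

We have $|U_h|=O(2^h)$ and $|U_h''|=O(2^{-h})$. So the coefficients of $U_h$ on intervals of length $2^l$ are $O(2^{-|h-l|})$, and $O(1+2^{h-l})$ of them are nonzero. Their Euclidean norm is $O(2^{-|h-l|/2})$. For $\Delta$, the corresponding norm is thus $O(1)$ for every $l$, and it decays geometrically outside $[i-k,i+k]$. Hence $\|d\|_2^2=O(k)$, and (7) holds.

In either case, the conditioning determines whether $v$ is the first node of its class in the curve net. Given that it is, (7) shows that (6) fails with probability $O(c_2)$. These events are disjoint within a class, and there are $O(1)$ classes. A sufficiently small $c_2$ proves the lemma. ∎

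**Lemma 16** $\ \mathbb E\,\mathrm{St}(G)=\Omega(N\sqrt{J/H})$.

**Proof.** Fix $G$, and consider the positions of the marking nodes that satisfy (5). Scan them by decreasing $\delta$. Keep a position $z'$ if $D(z',\delta(z')/10)$ is disjoint from the discs already kept. None of these discs contains the origin, so

$$\mathrm{St}(G)\ge\sum_{z'\text{ kept}}\delta(z')/10.\tag{8}$$

Let $v$ make $(x,j)$ good, and put $z=\pi(v)$. Some kept $z'$ has $\delta(z')\ge\delta(z)$ and $|z-z'|\le\delta(z')/5$. Charge the pair to $z'$. We have $\frac45\delta(z')\le\delta(z)\le g_v+1$, so the distance $g'=|z'-(x,G(x))|$ lies between $g_v/2$ and $2g_v$.

Put $h=\lfloor\log g'\rfloor$ and $\rho=\delta(z')/\beta$. Then (5) and $k_v\le2H+1$ give

$$|j-h|\le k_v+1=O(\min(H,\rho^24^{-h})).$$

For fixed $z'$ and $h$, this allows $O(\min(H,\rho^24^{-h}))$ values of $j$. For each $j$, the abscissa $x$ is a multiple of $s$ within $2^{h+1}$ of the abscissa of $z'$, and $s\le g_v<2^{h+2}$. The pairs with this $j$ thus have total weight $O(2^h)$. The weight charged to $z'$ is

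$$O\Bigl(\sum_h2^h\min(H,\rho^24^{-h})\Bigr)=O(\rho\sqrt H).$$

By (8), the good pairs have total weight $O(\mathrm{St}(G)\sqrt H/\beta)$. By Lemmas 14 and 15, their expected weight is at least $qHN/400=\Omega(JN)$. Since $\beta=1/(10\sqrt J)$, the lemma follows. ∎

### 3.4 From nets to expressions

**Proof of Theorem 11.** By Lemmas 12 and 16, it is NP-hard to distinguish net problems of minimum cost at most 7 from those of minimum cost $\Omega(\sqrt{J/H})$. Since $N$ is fixed, the construction has polynomial size. The probabilities of the possible sets of curve points in the rectangle are constants independent of the instance.

Choose a polynomially large integer $K$, at least $N$ times the number of nodes, and repeat each net of weight $w$ between $Kw$ and $2Kw$ times. Each net has exactly one fixed node. For each repetition, make a leaf at that node's position.

Suppose a free node $v$ belongs to $t$ repetitions, with leaves $y_{1,0},\dots,y_{t,0}$. Replace $v$ by a $t\times t$ array of operations

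$$y_{r,c}=y_{r,c-1}\oplus y_{r-1,c}\qquad(1\le r,c\le t),$$

where $y_{0,c}$ means $y_{1,c-1}$. Combine the results $y_{t,t}$ of all these arrays by further binary operations to form the root.

Given an embedding of cost at most 7, perform the array for $v$ at $\pi(v)$. The leaves cost at most $14K$, and combining the results costs $O(K)$.

Conversely, consider any evaluation of total cost $C$. We allow any sequence of steps, each of which either copies a value across a link at unit cost or performs an operation at a position holding both operands. Every copy of a value then lies, in the $l_1$ metric, within the total movement cost of that value of a position where it was produced.

Let $C_v$ be the cost of moving the $t^2$ values in the array for $v$. Some column $c$ of the array accounts for at most $C_v/t$. Place $v$ at a position where $y_{t,c}$ is computed. For each $r$, trace operands back along column $c$ to row $r$, and then along row $r$ to a position holding the leaf $y_{r,0}$. That position is within the cost of column $c$ plus the cost of row $r$ of the position of $v$. These $t$ distances sum to at most $2C_v$.

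The links crossed by a leaf form a connected set containing its fixed position. Adding the paths just found gives a connected subgraph for each repetition of each net, with total length at most $2C$. So this embedding has cost at most $2C/K$ in (4).

It is therefore NP-hard to distinguish expressions of cost $O(K)$ from expressions of cost $\Omega(K\sqrt{J/H})$, whether or not operations may be repeated. Finally, $J/H=\Theta(\log N/\log\log N)$. ∎

## 4 Other variations

### 4.1 Nine-point meshes and tori

A diagonal link can be replaced by two ordinary links. Costs on the nine-point mesh are therefore within a factor of 2 of costs on the grid, and Theorems 3 and 11 both carry over.

A two-dimensional torus becomes a grid when it is cut along a random row of links and a random column of links. Each link is cut with probability $1/(N+1)$ and can then be replaced by a path of $N$ links. The expected minimum cost at most doubles, so trying all cuts extends Theorem 3 to the torus.

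For the lower bound, replace each coordinate on the torus by its cyclic distance from 0. This maps the torus onto a subgrid of about half the side, fixes that subgrid, and increases no distance. Theorem 11 therefore extends as well.

### 4.2 Specifying the position of the result

Add a net consisting of the root and a node fixed at the required position. Theorem 3 then applies directly. In the proof of Theorem 11, the requirement adds only $O(N)$ to the cost.

### 4.3 Higher dimensions and repeated operations

Projection onto two coordinates shows that Theorem 11 holds for grids of side $N$ in any dimension greater than two. We do not have a matching algorithm there. Lemma 9 relies on the outputs of a site lying on a line, and in higher dimensions they would lie on a hyperplane.

Theorem 3 compares its embedding with evaluations that perform each operation once. Whether the same ratio can be achieved against evaluations that repeat operations remains open.
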